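\documentclass[aps,prl,preprint,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Prob}{Prob}
\begin{document}
\title{Short proof of the Laguerre law for reflection by a random laser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A short proof is given that the reflection eigenvalues of an absorbing or
amplifying disordered waveguide converge to the Laguerre ensemble as the length
goes to infinity. The setting is the isotropic white-noise model with
time-reversal symmetry, for any number of modes and any non-zero rate of
uniform, linear gain or loss. No evolution equation for the eigenvalues is
needed, because a one-line matrix identity makes the probability current of the
entire reflection matrix vanish. For the infinitely long amplifying waveguide,
the exact distribution of the albedo follows from a shift of the integration
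variable in a Wishart integral.
\end{abstract}
\maketitle

A long disordered waveguide without gain or loss returns all the light sent into
it. If the medium absorbs or amplifies, the returned power depends on the
positions of the scatterers, and one asks for its statistics. Beenakker,
Paasschens, and Brouwer \cite{BPB} found the answer for a waveguide with $N$
modes. Let $r$ be the reflection matrix, write the eigenvalues of $rr^\dagger$
as $R_n=1+1/\mu_n$, and let $\gamma$ be the gain per mean free path (negative
for absorption). At infinite length the $\mu_n$ have the density of the Laguerre
ensemble,
\begin{equation}
P_\infty\propto\prod_{i<j}|\mu_i-\mu_j|\prod_i e^{-\gamma(N+1)\mu_i},\qquad
\begin{cases}\text{all }\mu_i>0&\text{if }\gamma>0,\\
\text{all }\mu_i<-1&\text{if }\gamma<0.\end{cases}
\label{Laguerre}
\end{equation}
Bruce and Chalker \cite{BC} also obtained the absorbing case, and the case $N=1$
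is older \cite{single}.

The established derivation reads off Eq.\ (\ref{Laguerre}) as a stationary
solution of a Fokker-Planck equation for the $N$ eigenvalues. The labor lies in
obtaining that equation. One expands the eigenvalues to second order in the
scattering by a thin slice, averages over the unitary group, and collects the
singular drift terms into a divergence. (The calculation is written out in
Sec.\ III of Ref.\ \cite{MPB}.) Convergence to the stationary solution is a
further question, in particular for $\gamma>0$, when every $\mu_n$ has to pass
through infinity to reach the support of $P_\infty$. Two later routes work with
matrices. Grabsch and Texier \cite{GT} use a matrix Dufresne identity to treat
the delay times, which correspond to the limit of weak absorption. Fyodorov
\cite{Fyo} finds the stationary admittance of an absorbing white-noise
Schr\"odinger operator, a state with circulating probability currents, and
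recovers the Laguerre law in a high-energy limit. Here we show that the
isotropic model can be solved directly, from first derivatives of a trace and a
determinant. The eigenvalues enter only in a final change of variables.

Our main statement concerns the model of Ref.\ \cite{BPB}, written as the wave
equation (\ref{wave}) below. {\em For every $N\geq1$ and every $\gamma\neq0$,
the reflection matrix converges in distribution, as the length goes to infinity,
to $U\,{\rm diag}(\sqrt{R_n})\,U^{\rm T}$. The $\mu_n$ have the density
(\ref{Laguerre}), and $U$ is independent of them and uniform in the unitary
group.} We then compute the distribution of the albedo $a$ in this limiting
ensemble. For fixed $\gamma<0$ it becomes Gaussian as $N\to\infty$. For
$\gamma>0$ its moments of order $\geq1$ are infinite, and its modal value is
\begin{equation}
a_{\max}=1+\xi_N\,\gamma(N+1),\qquad\lim_{N\to\infty}\xi_N=\sqrt3-1,
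\label{amax}
\end{equation}
with $\xi_N$ independent of $\gamma$. This is the ``superreflection'' of
Ref.\ \cite{BPB}, with the exact coefficient $0.732\ldots$ in place of the
approximate value $0.8$ given there. We do not consider the moments of $a$ at
finite length.

Several ingredients are borrowed. Matrix stochastic equations for disordered
wires appear in Refs.\ \cite{GT,Fyo,BR}, and Ref.\ \cite{Fyo} uses the
contraction caused by absorption to argue that the initial condition is
forgotten. The invariant measure $\det(1-rr^\dagger)^{-N-1}dr$ and the Jacobian
(\ref{Jacobian}) are classical \cite{Hua}. The duality between gain and loss,
with its consequence $R_n\to1/R_n$, is due to Paasschens, Misirpashaev, and
Beenakker \cite{PMB}. We rederive what we need of each. The step that replaces
the eigenvalue calculation is Eq.\ (\ref{key}).

We measure distances in units of the mean free path $l$, so that a waveguide of
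length $L$ occupies $0\leq x\leq s=L/l$. Let ${\cal S}$ be the space of complex
symmetric $N\times N$ matrices, regarded as a real Euclidean space with scalar
product $b\cdot b'={\rm Re}\tr b^\dagger b'$ and orthonormal basis $e_\alpha$.
The disorder is the Brownian motion
$B=(N+1)^{-1/2}\sum_\alpha e_\alpha\beta_\alpha(x)$, where the $\beta_\alpha$
are independent standard Wiener processes. The amplitudes
$u,v\in\mathbb{C}^N$ of the right-moving and left-moving waves obey
\begin{equation}
du=\tfrac12\gamma u\,dx+dB\,v,\qquad dv=-\tfrac12\gamma v\,dx+dB^\dagger u.
\label{wave}
\end{equation}
Stochastic equations are meant in the Stratonovich sense, so the chain rule and
the reversal of $x$ work as for ordinary differential equations \cite{Kun}.
Light is incident from the right. If the left end is closed by a mirror
$\rho\in{\cal S}$, meaning $u(0)=\rho v(0)$, the reflection matrix $r_\rho(x)$
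is defined by $u(x)=r_\rho(x)v(x)$. By the chain rule it solves
\begin{equation}
dr=\gamma r\,dx+dB-r\,dB^\dagger r
\label{Riccati}
\end{equation}
with initial value $\rho$. It is symmetric, since its transpose solves the same
equation. The open waveguide, which is our object, has $\rho=0$. Because
$VBV^{\rm T}$ has the same law as $B$ for unitary $V$, the law of $r_0$ is
invariant under $r\to VrV^{\rm T}$. This is the isotropy assumed in
Ref.\ \cite{BPB}. We check at the end that Eq.\ (\ref{Riccati}) also reproduces
the Fokker-Planck equation of that paper, a fact which the proof does not use.

We begin with absorption, $\gamma<0$. By Eq.\ (\ref{wave}) the flux
$J=|v|^2-|u|^2$ satisfies
\begin{equation}
dJ/dx=|\gamma|\,(|u|^2+|v|^2)\geq|\gamma|\,|J|.
\label{flux}
\end{equation}
If $\rho$ has operator norm $\|\rho\|<1$ and $v(0)\neq0$, then $J$ starts out
positive and stays positive. Hence $v(0)\mapsto v(x)$ is invertible, and
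$r_\rho(x)$ exists and lies in the ball $\|r\|<1$ for all $x$. We claim that
Eq.\ (\ref{Riccati}) preserves the probability density
\begin{equation}
p(r)=C\,(\det D)^{-N-1}\exp\bigl[\gamma(N+1)\tr D^{-1}\bigr],\qquad
D=1-rr^\dagger,
\label{p}
\end{equation}
on this ball. All derivatives of $p$ vanish at the boundary, because of the
exponential. Extended by zero, $p$ is therefore a smooth function of compact
support on ${\cal S}$.

For $b\in{\cal S}$ define the vector field $X_b(r)=b-rb^\dagger r$, and write
$X_bf$ for the derivative of $f$ along it. The generator of
Eq.\ (\ref{Riccati}) and the probability current carried by $p$ are
\begin{equation}
{\cal L}=\gamma\,r\cdot\nabla+\frac{1}{2(N+1)}\sum_\alpha X_{e_\alpha}^2,\qquad
j=\gamma p\,r-\frac{1}{2(N+1)}\sum_\alpha\dv(pX_{e_\alpha})\,X_{e_\alpha}(r).
\label{current}
\end{equation}
They are related by $\int p\,{\cal L}f=\int j\cdot\nabla f$ for smooth $f$. Set
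$z=D^{-1}r=r(1-r^\dagger r)^{-1}$, which is a symmetric matrix. From
$X_bD=-Dbr^\dagger-rb^\dagger D$ we obtain the first two of the formulas
\begin{equation}
X_b\ln\det D=-2\,b\cdot r,\qquad X_b\tr D^{-1}=2\,b\cdot z,\qquad
\dv X_b=-2(N+1)\,b\cdot r.
\label{three}
\end{equation}
For the third, note that the differential of $X_b$ is the complex-linear map
$h\mapsto-\kappa h-h\kappa^{\rm T}$, with $\kappa=rb^\dagger$. Its complex trace
on ${\cal S}$ is $-\sum_{i\leq j}(\kappa_{ii}+\kappa_{jj})=-(N+1)\tr\kappa$, and
the divergence is twice the real part. The two terms $b\cdot r$ cancel in
$\dv(pX_b)$, leaving $\dv(pX_b)=2\gamma(N+1)(b\cdot z)\,p$. Since $X_b$ is
real-linear in $b$, the sum over the basis gives $j=\gamma p\,[r-X_z(r)]$. But
\begin{equation}
X_z(r)=D^{-1}r-rr^\dagger D^{-1}r=r,
\label{key}
\end{equation}
so $j=0$. In words, uniform loss displaces $r$ in the same way as a
backscatterer of amplitude $\gamma z\,dx$, and diffusion down the gradient of
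$p$ undoes that displacement.

Stationarity follows at once. Cut off the coefficients of Eq.\ (\ref{Riccati})
smoothly outside $\|r\|\leq2$, which does not affect trajectories in the unit
ball. For smooth $f$ of compact support,
$f_s(\rho)=\langle f(r_\rho(s))\rangle$ is then smooth and obeys the backward
equation $\partial_sf_s={\cal L}f_s$ \cite{Kun}. Thus
$\partial_s\int pf_s=\int j\cdot\nabla f_s=0$. If the mirror $\rho$ is drawn
from $p$, independently of $B$, then $r_\rho(s)$ has density $p$ for every $s$.

Next we remove the mirror. Since $v(0)\mapsto v(s)$ is invertible when
$u(0)=0$, the outgoing amplitudes can be expressed through the incoming ones,
\begin{equation}
u(s)=r_0\,v(s)+t'u(0),\qquad v(0)=t\,v(s)+r'u(0).
\label{S}
\end{equation}
The inequality $J(s)\geq J(0)$ says that this scattering matrix is a
contraction, so $\|r'\|,\|t'\|\leq1$. For $u(0)=0$, Eq.\ (\ref{flux}) gives
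$|v(s)|^2\geq J(s)\geq e^{|\gamma|s}|v(0)|^2$, so
$\|t\|\leq e^{-|\gamma|s/2}$. Substituting $u(0)=\rho v(0)$ in Eq.\ (\ref{S}),
we find
\begin{equation}
\|r_\rho-r_0\|=\|t'\rho\,(1-r'\rho)^{-1}t\|
\leq\frac{e^{-|\gamma|s/2}}{1-\|\rho\|}.
\label{forget}
\end{equation}
The right-hand side tends to zero, while $r_\rho$ keeps the density $p$. Hence
$r_0$ converges in distribution to $p$.

It remains to change variables. In the Takagi decomposition $r=UqU^{\rm T}$,
with $q={\rm diag}(\sqrt{R_n})$, one has
$U^\dagger dr\,U^*=dq+\Omega q+q\Omega^{\rm T}$, where $\Omega=U^\dagger dU$ is
anti-Hermitian. The diagonal elements are
$dq_i+2{\rm i}q_i\,{\rm Im}\,\Omega_{ii}$, and the others are
$(q_j-q_i)\,{\rm Re}\,\Omega_{ij}+{\rm i}(q_j+q_i)\,{\rm Im}\,\Omega_{ij}$. The
volume element of ${\cal S}$ is therefore proportional to
\begin{equation}
dU\prod_{i<j}|R_i-R_j|\prod_idR_i
=dU\prod_{i<j}|\mu_i-\mu_j|\prod_i|\mu_i|^{-N-1}d\mu_i,
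\label{Jacobian}
\end{equation}
with $dU$ the Haar measure. The eigenvalues of $D^{-1}$ are $-\mu_i$, so the
determinant in Eq.\ (\ref{p}) cancels the factors $|\mu_i|^{-N-1}$. What is left
is $P_\infty\,dU\prod_id\mu_i$. This proves the statement for absorption.

For amplification we keep the same $B$ and the same absorbing waveguide, and
denote by $\tilde r$ the reflection matrix at the opposite value
$|\gamma|$ of the gain. The map $(u,v)\to(v^*,u^*)$ reverses the sign of
$\gamma$ in Eq.\ (\ref{wave}). The amplifying problem is thus the absorbing one
with $v(0)=0$ and $v(s)=\tilde r^*u(s)$. By Eq.\ (\ref{S}) it has the unique
solution
\begin{equation}
\tilde r^*=(r_0-t'r'^{-1}t)^{-1},
\label{dual}
\end{equation}
whenever the two inverses exist. At each $s$ the matrix $r'$ has the same law as
$r_0$. Indeed, the reflection $(u,v)(x)\to(v,u)(s-x)$ exchanges the two ends and
replaces $B(x)$ by $B^\dagger(s-x)-B^\dagger(s)$, which has the law of $B$. So
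$r'$ also converges in distribution to $p$, under which singular matrices have
probability zero. It follows that $\|r'^{-1}\|$ is bounded in probability as
$s\to\infty$, and that $t'r'^{-1}t\to0$ in probability. The inverses in
Eq.\ (\ref{dual}) therefore exist with probability tending to one, and
$\tilde r$ converges in distribution to $(\rho^*)^{-1}=Uq^{-1}U^{\rm T}$, where
$\rho=UqU^{\rm T}$ has density $p$. The substitution $R_n\to1/R_n$ is
$\mu_n\to-1-\mu_n$, which turns the absorbing case of Eq.\ (\ref{Laguerre}) into
the amplifying case. The proof of the main statement is complete.

We turn to the albedo for incident mode $n$,
$a=\sum_m|r_{mn}|^2=\sum_k|U_{nk}|^2R_k$, in the limiting ensemble. Let
$\gamma>0$ and $\xi=(a-1)/[\gamma(N+1)]$. The numbers $\gamma(N+1)\mu_k$ are
distributed as the eigenvalues of a real symmetric matrix $W>0$ with the Wishart
density $\propto e^{-\tr W}$ \cite{Mui}. Hence $\xi$ is distributed as
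$\psi^\dagger W^{-1}\psi$, with $\psi$ an independent uniform unit vector in
$\mathbb{C}^N$. For $y>0$, the event $\xi<1/y$ is the matrix inequality
$W>y\psi\psi^\dagger$. Split $\psi\psi^\dagger=A+{\rm i}K$ into real and
imaginary parts, so that $A\geq0$ and $\tr A=1$. The inequality $W>{\rm i}yK$
implies $W>0$ (add its complex conjugate), so the shift $W\to W+yA$ gives, at
fixed $\psi$,
\begin{equation}
\Prob(W>y\psi\psi^\dagger)=e^{-y}\,\Prob(W>{\rm i}yK).
\label{shift}
\end{equation}
(The shift by a multiple of the unit matrix is the familiar way to find the
smallest Wishart eigenvalue \cite{Ede}.) For $N=1$ one has $K=0$, and the result
is $e^{-y}$.

For $N\geq2$, choose the phase of $\psi$ so that its real and imaginary parts
are orthogonal, and take the first two coordinate axes along them. Then $K$
vanishes except for $K_{21}=-K_{12}=\eta/2$, where
$\eta=(1-|\psi^{\rm T}\psi|^2)^{1/2}$. Divide $W$ into blocks of sizes $2$ and
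$N-2$, and replace $W_{11}$ by the Schur complement
$w=W_{11}-W_{12}W_{22}^{-1}W_{21}$. This is again a shift, so the $2\times2$
matrix $w>0$ has density $\propto e^{-\tr w}$. Its trace $\tau$ and determinant
$\delta$ then have density $2e^{-\tau}$ on $\tau>0$, $0<\delta<\tau^2/4$. The
condition $W>{\rm i}yK$ reads $\delta>(\eta y)^2/4$, and has probability
$\frac12\int_{\eta y}^\infty(\tau^2-\eta^2y^2)e^{-\tau}d\tau
=(1+\eta y)e^{-\eta y}$.

To average over $\eta$, take $\psi\propto g_1+{\rm i}g_2$ with independent real
standard Gaussian vectors $g_1,g_2$. Their $2\times2$ Gram matrix $G$ has
density $\propto(\det G)^{(N-3)/2}e^{-\tr G/2}$ \cite{Mui}. Since
$\psi^{\rm T}\psi=(G_{11}-G_{22}+2{\rm i}G_{12})/\tr G$ and
$4\det G=\eta^2(\tr G)^2$, the number $\psi^{\rm T}\psi$ has density
$\propto\eta^{N-3}$ in the unit disk. Thus $\eta$ has density
$(N-1)\eta^{N-2}$, and for all $N\geq2$ and $\gamma>0$ we have
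\begin{equation}
\Prob(\xi<1/y)=(N-1)\int_0^1d\eta\,\eta^{N-2}(1+\eta y)\,e^{-(1+\eta)y}.
\label{albedo}
\end{equation}

The density of $\xi=1/y$ is accordingly the average over $\eta$ of
$y^2[1+\eta(1+\eta)y]\,e^{-(1+\eta)y}$, with $\eta=0$ if $N=1$. For every $N$ it
decays as $\xi^{-2}$, so the mean and all higher moments are infinite. (The
exponent $-5/3$ that accompanies the continuum approximation in
Ref.\ \cite{BPB} should thus be $-2$.) The $\eta$-derivative of the averaged
expression is bounded uniformly in $y$, and $\langle1-\eta\rangle=1/N$. As
$N\to\infty$ the density therefore converges uniformly to
\begin{equation}
P(\xi)=\xi^{-3}(\xi+2)\,e^{-2/\xi}.
\label{largeN}
\end{equation}
This function vanishes at $0$ and $\infty$, and its only critical point is the
positive root $\sqrt3-1$ of $\xi^2+2\xi-2$. Any point $\xi_N$ at which the
finite-$N$ density is maximal must converge to that root, which proves
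Eq.\ (\ref{amax}). The limit (\ref{largeN}) is known: Schomerus, van Bemmel, and
Beenakker \cite{SBB} obtained it for a weighted sum of delay times, by a
large-$N$ evaluation of an average of determinants.

For fixed $\gamma<0$ the albedo is governed by standard limit theorems. Write
$|U_{nk}|^2=E_k/\sum_jE_j$ with independent exponential variables $E_k$ of unit
mean, and put $\bar R=N^{-1}\sum_kR_k$. Then
\begin{equation}
\sqrt N\,(a-\bar R)=\frac{N^{-1/2}\sum_k(E_k-1)(R_k-\bar R)}{N^{-1}\sum_kE_k}.
\label{CLT}
\end{equation}
Here $R_k=\lambda_k/(1+\lambda_k)$, and the $\lambda_k=-1-\mu_k$ are distributed
as the squared singular values of $Y/\sqrt{2|\gamma|(N+1)}$, with $Y$ a real
standard Gaussian $N\times(N+1)$ matrix \cite{Mui}. By the Marchenko-Pastur
theorem \cite{PS} their empirical distribution converges in probability to the
law with $m(h)\equiv\langle(h+\lambda)^{-1}\rangle
=\gamma+(\gamma^2-2\gamma/h)^{1/2}$. The empirical mean and variance of the
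$R_k$ thus tend to
\begin{equation}
a_\infty=1-m(1)=1-\gamma-\sqrt{\gamma^2-2\gamma},\qquad
\Sigma=-m'(1)-m(1)^2=\frac{a_\infty(1-a_\infty)^2}{2(1-\gamma-a_\infty)}.
\end{equation}
Since $|R_k-\bar R|\leq1$, Lindeberg's theorem applies to the numerator of
Eq.\ (\ref{CLT}) at given $R_k$, while the denominator tends to one. Moreover,
$F=N\bar R$ is a function of $Y$ with Lipschitz constant at most
$(2|\gamma|)^{-1/2}$, so the Gaussian Poincar\'e inequality
${\rm Var}\,F\leq\langle|\nabla F|^2\rangle$ \cite{PS} allows us to replace
$\bar R$ on the left by its mean $\langle a\rangle$. Hence
$\langle a\rangle\to a_\infty$, and $\sqrt N(a-\langle a\rangle)$ converges to a
Gaussian of variance $\Sigma$, in agreement with Ref.\ \cite{BPB}.

As a check on the model, we finally recover the evolution equation that we have
avoided. With $|\det D|$ in place of $\det D$, the computation of $j=0$ holds
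for either sign of $\gamma$, wherever $D$ is invertible. Let $f$ and $g$ be
smooth functions of the eigenvalues, with $g$ of compact support in a region
where the $R_n$ are distinct and differ from $0$ and $1$. Because $j=0$, an
integration by parts gives
$\int pg\,{\cal L}f=-[2(N+1)]^{-1}\int p\sum_\alpha(X_{e_\alpha}g)(X_{e_\alpha}f)$.
The formula for $X_bD$ implies
$X_bR_i=2(1-R_i)\sqrt{R_i}\;b\cdot U_iU_i^{\rm T}$, where $U_i$ is the $i$-th
column of $U$. The matrices $U_iU_i^{\rm T}$ are orthonormal, so
$\sum_\alpha(X_{e_\alpha}\mu_i)(X_{e_\alpha}\mu_j)=4\mu_i(1+\mu_i)\delta_{ij}$.
By isotropy ${\cal L}f$ depends only on the eigenvalues, and
Eq.\ (\ref{Jacobian}) now determines it. The adjoint equation, for the density
$P$ of the $\mu_n$, is
\begin{equation}
l\frac{\partial P}{\partial L}=\frac{2}{N+1}\sum_i\frac{\partial}{\partial\mu_i}
\left[\mu_i(1+\mu_i)\,P_\infty\frac{\partial}{\partial\mu_i}
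\frac{P}{P_\infty}\right],
\end{equation}
where $P_\infty$ stands for the product in Eq.\ (\ref{Laguerre}) without the
restriction on its support. This is Eq.\ (5) of Ref.\ \cite{BPB}, with the same
$l$ and $\gamma$.

To conclude, in the isotropic model with time-reversal symmetry the Laguerre law
rests on one identity and one inequality. The identity (\ref{key}) makes the
density (\ref{p}) stationary, and the flux inequality (\ref{flux}) makes the far
end of the waveguide irrelevant. Duality carries the result from loss to gain,
with no need to follow the eigenvalues through the laser threshold. Like the
original theory, this treatment is linear and monochromatic. It does not
describe gain saturation or spontaneous emission.

\begin{thebibliography}{99}
\bibitem{BPB} C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer,
Phys.\ Rev.\ Lett.\ {\bf 76}, 1368 (1996); arXiv:cond-mat/9601024.
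\bibitem{BC} N. A. Bruce and J. T. Chalker, J. Phys.\ A {\bf 29}, 3761 (1996).
\bibitem{single} W. Kohler and G. C. Papanicolaou, SIAM J. Appl.\ Math.\
{\bf 30}, 263 (1976); P. Pradhan and N. Kumar, Phys.\ Rev.\ B {\bf 50}, 9644
(1994).
\bibitem{MPB} T. Sh.\ Misirpashaev, J. C. J. Paasschens, and C. W. J. Beenakker,
{\em Localization in a disordered multi-mode waveguide with absorption or
amplification}, arXiv:cond-mat/9607118.
\bibitem{GT} A. Grabsch and C. Texier, J. Phys.\ A {\bf 53}, 425003 (2020);
arXiv:2002.12077.
\bibitem{Fyo} Y. V. Fyodorov, {\em The $N$-channel white-noise Schr\"odinger
operator in all three Dyson classes.\ I}, arXiv:2611.21067, Sec.\ 4 and
Appendix D4.
\bibitem{BR} S. Bachmann and W. De Roeck, J. Stat.\ Phys.\ {\bf 139}, 541 (2010).
\bibitem{Hua} L. K. Hua, {\em Harmonic Analysis of Functions of Several Complex
Variables in the Classical Domains} (AMS, Providence, 1963).
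\bibitem{PMB} J. C. J. Paasschens, T. Sh.\ Misirpashaev, and C. W. J. Beenakker,
{\em Localization of light: Dual symmetry between absorption and amplification},
arXiv:cond-mat/9602048.
\bibitem{Kun} H. Kunita, {\em Stochastic Flows and Stochastic Differential
Equations} (Cambridge University Press, 1990).
\bibitem{Mui} R. J. Muirhead, {\em Aspects of Multivariate Statistical Theory}
(Wiley, New York, 1982), Sec.\ 3.2. We use two facts. For a real standard
Gaussian $k\times n$ matrix $Y$ with $n\geq k$, the matrix $G=YY^{\rm T}$ has
density $\propto(\det G)^{(n-k-1)/2}e^{-\tr G/2}$. Passing from a real symmetric
matrix to its eigenvalues $\lambda_i$ gives the Jacobian
$\prod_{i<j}|\lambda_i-\lambda_j|$. The Schur-complement argument is also found
there.
\bibitem{Ede} For the smallest eigenvalue, see A. Edelman, Linear Algebra Appl.\
{\bf 159}, 55 (1991).
\bibitem{SBB} H. Schomerus, K. J. H. van Bemmel, and C. W. J. Beenakker,
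{\em Localization-induced coherent backscattering effect in wave dynamics},
arXiv:cond-mat/0009014. Our Eq.\ (\ref{largeN}) is the marginal distribution of
$B_1/\gamma N$ in their Eq.\ (27).
\bibitem{PS} L. Pastur and M. Shcherbina, {\em Eigenvalue Distribution of Large
Random Matrices} (AMS, Providence, 2011).
\end{thebibliography}
\end{document}
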